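# Deleting and Rescaling Jacobian Columns in Constraint Preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study constraint preconditioners in which most columns of the $m\times n$ Jacobian are deleted and the others may be multiplied by scalars. Suppose that the Hessian is diagonal, positive definite and reproduced exactly, that $m=o(n)$, and that at most a fraction $h$ of the columns is kept. We determine the best GMRES convergence factor that a choice of columns can guarantee. It is $\sqrt{(1-\sqrt h)/(1+\sqrt h)}$ if the kept columns are unchanged. It is $\sqrt{(1-\sqrt h)/2}$ if they may be rescaled by multipliers whose ratios are bounded by any fixed $\gamma\ge h^{-1/2}$. With unrestricted multipliers, $O(m)$ columns give any factor above $1/\sqrt2$. For a general positive definite Hessian, with condition number $\kappa$ relative to its diagonal approximation, $4m$ rescaled columns reduce a scaled residual norm by $\varepsilon$ in $O(\sqrt\kappa\log(\kappa/\varepsilon))$ iterations.

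**Keywords:** interior-point methods, constraint preconditioners, approximate Jacobian, column selection, GMRES.

## 1 Introduction

Each step of an interior point method for convex quadratic programming solves a linear system with matrix

$$H=\begin{bmatrix}Q&A^T\\A&0\end{bmatrix}.\tag{1}$$

Here $Q\in\mathbb R^{n\times n}$ is symmetric positive definite and includes the barrier term, and the Jacobian $A\in\mathbb R^{m\times n}$ has full row rank. A constraint preconditioner [11] replaces $Q$ by a simpler matrix $D$, which we take to be positive and diagonal. Variants that also approximate $AD^{-1}A^T$ are analysed in [3, 16].

Bergamaschi, Gondzio, Venturin and Zilli [4] proposed sparsifying the Jacobian itself. Bergamaschi, Venturin and Zilli [5] then deleted whole columns as the interior point method proceeds. We consider

$$\tilde P=\begin{bmatrix}D&\tilde A^T\\ \tilde A&0\end{bmatrix},\qquad \tilde A=AS,\qquad S=\operatorname{diag}(s_1,\dots,s_n),\tag{2}$$

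with $S$ real and $\tilde A$ of full row rank. Plain deletion is the case $s_i\in\{0,1\}$. Our question is: *if only a fraction $h$ of the columns may be kept, how fast can a Krylov method be made to converge?*

In the separable case $Q=D$, the analysis of [4, 5] places the eigenvalues in the disc $|\lambda-1|\le e_J$, where

$$e_J=\|(A-\tilde A)D^{-1/2}\|\,/\,\sigma_{\min}(\tilde AD^{-1/2}).$$

For $A=(1,\dots,1)$ and $D=I$, this disc contains the origin once half of the columns are deleted. It is known from data assimilation that omitting a block of columns puts the eigenvalues on the line $\operatorname{Re}\lambda=1$ [8]. The difficulty of obtaining more general results is noted in [17].

More is known for the normal equations, where column deletion [9] and sketching [6] are established preconditioning techniques. Subset selection [1] and spectral sparsification [2] bound the resulting condition numbers. Such bounds do not settle our question, for two reasons. A rescaled $\tilde A$ can reproduce $AD^{-1}A^T$ while being far from $A$. Also, a large condition number does not imply slow convergence, since the columns might be chosen to cluster the eigenvalues.

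For separable problems with $m=o(n)$, we prove that the optimal convergence factors are

$$\rho_1(h)=\sqrt{\frac{1-\sqrt h}{1+\sqrt h}}\quad\text{(plain deletion)},\qquad \rho_2(h)=\sqrt{\frac{1-\sqrt h}{2}}\quad\text{(with rescaling)}.\tag{3}$$

The upper bound for $\rho_1$ is essentially a subset selection result. Our main contributions are the factor $\rho_2$ and the two lower bounds, which hold for every choice of columns.

The multipliers $0$, $1$ and $h^{-1/2}$ suffice for $\rho_2$. Further values, of either sign, cannot improve it as long as the ratios of the nonzero multipliers stay bounded. Table 1 shows that rescaling keeps the asymptotic cost below seven iterations per digit, however small $h$ is.

| $h$ | $\rho_1$ | iterations per digit | $\rho_2$ | iterations per digit |
|---|---|---|---|---|
| $1/4$ | 0.577 | 4.2 | 0.500 | 3.3 |
| $10^{-2}$ | 0.905 | 23 | 0.671 | 5.8 |
| $10^{-4}$ | 0.990 | 230 | 0.704 | 6.5 |

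Table 1: Values of the factors (3).

Section 2 gives resolvent estimates that do not require $e_J$ to be small. Section 3 selects the columns and proves the convergence bounds, including one for nonseparable problems. Section 4 proves optimality, and Section 5 concludes. Exact arithmetic is assumed throughout.

## 2 Spectral Analysis

Let $M=H\tilde P^{-1}$ and $LL^T=\tilde AD^{-1}\tilde A^T$. In Sections 2 and 3, $r_j$ is the $j$th residual of right-preconditioned GMRES in the norm

$$\|(r',r'')\|^2=\|D^{-1/2}r'\|_2^2+\|L^{-1}r''\|_2^2 .\tag{4}$$

Congruence with $\operatorname{diag}(D^{-1/2},L^{-T})$ makes this norm Euclidean. We may therefore assume

$$H=\begin{bmatrix}K&B^T\\B&0\end{bmatrix},\qquad \tilde P=\begin{bmatrix}I&\tilde B^T\\ \tilde B&0\end{bmatrix},\qquad \tilde B=BS,\quad \tilde B\tilde B^T=I,$$

where $K=D^{-1/2}QD^{-1/2}$ and $B=L^{-1}AD^{-1/2}$.

Write $B_z=B-z\tilde B$. For a unit vector $y\in\mathbb C^m$, put $f=B^Ty$ and $v=Sf$, so that $\|v\|=1$. Then

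$$y^HB_zB_z^Ty=z^2-2z\,v^Hf+\|f\|^2=(z-\zeta)(z-\bar\zeta).\tag{5}$$

The roots are conjugate by the Cauchy–Schwarz inequality, and

$$|\zeta|^2=\frac{\sum|f_i|^2}{\sum s_i^2|f_i|^2},\qquad \operatorname{Re}\zeta=\frac{\sum s_i|f_i|^2}{\sum s_i^2|f_i|^2}.\tag{6}$$

Let $Z$ be the set of all these roots. Note that $\|B\|=\max_Z|\zeta|$.

The first quotient in (6) is a Rayleigh quotient of the pair $(AD^{-1}A^T,\tilde AD^{-1}\tilde A^T)$. The second equals one for plain deletion, and is at least $1/\max s_i$ whenever all $s_i\ge0$. Thus plain deletion confines $Z$ to a vertical line. A nonnegative rescaling that preserves the normal matrix confines it to a half circle.

For $z$ outside the spectrum of $K$, let $\Sigma(z)=B_z(K-z)^{-1}B_z^T$. We have $(M-z)^{-1}=\tilde P(H-z\tilde P)^{-1}$ and $\|\tilde P\|\le2$. Block elimination gives, with $\omega=\|(K-z)^{-1}\|$,

$$\|(M-z)^{-1}\|\le 2\omega+2\,(1+\omega\|B_z\|)^2\,\|\Sigma(z)^{-1}\|.\tag{7}$$

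If $|y^H\Sigma(z)y|\ge t>0$ for all unit $y$, then $\|\Sigma(z)^{-1}\|\le1/t$.

**Lemma 1.** *Let $Q=D$. Every zero of $\det(B_zB_z^T)$ is an eigenvalue of $M$, and all eigenvalues lie in $Z\cup\{1\}$. If $|z|\le R$, $\|B\|\le R$ and $\operatorname{dist}(z,Z\cup\{1\})\ge\eta>0$, then $\|(M-z)^{-1}\|$ is bounded in terms of $R$ and $\eta$ only.*

*Proof.* Here $K=I$, so $\det(H-z\tilde P)=(-1)^m(1-z)^{n-m}\det(B_zB_z^T)$. By (5), $|y^H\Sigma(z)y|\ge\operatorname{dist}(z,Z)^2/|1-z|$. Now apply (7). ∎

### 2.1 Nonseparable Hessians

**Lemma 2.** *Suppose that the spectrum of $K$ lies in $[a,1]$ with $a>0$, and that $|\zeta|\ge20$ on $Z$. For every unit vector $y$:*

1. *if $|z|\ge3$ and $\operatorname{dist}(z,Z)\ge4$, then $|y^H\Sigma(z)y|\ge2/|z|$;*
2. *if $|z|\le3$ and $z\notin[a,1]$, then $|y^H\Sigma(z)y|\ge\frac12\operatorname{dist}(z,[a,1])$.*

*Proof.* We start from $y^H\Sigma y=(f-\bar zv)^H(K-z)^{-1}(f-zv)$.

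1. Let $\alpha\le\beta$ be the distances from $z$ to the two roots in (5). Since $\beta-\alpha\le\min(\beta,2|z|)$,

$$\tfrac12\left(\|f-zv\|^2+\|f-\bar zv\|^2\right)=\tfrac12(\alpha^2+\beta^2)\le\alpha\beta+|z|\beta .$$

Moreover $z(z-K)^{-1}=I+K(z-K)^{-1}$, and the last term has norm at most $1/(|z|-1)$. Hence

$$|z|\,|y^H\Sigma y|\ge\alpha\beta-\frac{\alpha\beta+|z|\beta}{|z|-1}\ge\frac{\beta(\alpha-3)}2\ge2 .$$

2. Put $c=f-Kv$. Then $\|c\|\ge19$, $\|K-z\|\le4$, and

$$y^H\Sigma y=c^H(K-z)^{-1}c+2\operatorname{Re}(v^Hc)+v^H(K-z)v .$$

The imaginary part is $\operatorname{Im}z\,(\|(K-z)^{-1}c\|^2-1)$, whose modulus is at least $|\operatorname{Im}z|$. This suffices when $|\operatorname{Im}z|\ge\operatorname{dist}(\operatorname{Re}z,[a,1])$.

Otherwise $\operatorname{Re}\,(t-z)^{-1}$ has constant sign and modulus at least $1/8$ for $t\in[a,1]$. The real part of $y^H\Sigma y$ then has modulus at least $\|c\|^2/8-2\|c\|-4\ge3$, while $\operatorname{dist}(z,[a,1])\le4$. ∎

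## 3 Selection of the columns

Let $b_1,\dots,b_n$ be the columns of $(AD^{-1}A^T)^{-1/2}AD^{-1/2}$, so that $\sum b_ib_i^T=I$. By (6), $|\zeta|^{-2}$ lies between the extreme eigenvalues of $\sum s_i^2b_ib_i^T$. We use two published results. The second extends the solution of the Kadison–Singer problem [14].

**Batson, Spielman and Srivastava [2].** For each integer $d>1$ there are $s_i\ge0$, at most $dm$ of them nonzero, such that

$$I\preceq\sum s_i^2b_ib_i^T\preceq\Big(\frac{\sqrt d+1}{\sqrt d-1}\Big)^2I .$$

**Kyng, Luh and Song [12].** Let $u_i$ be vectors and let $\xi_i$ be independent real random variables with finite support. Some outcome satisfies

$$\Big\|\sum(\xi_i-\mathbb E\xi_i)u_iu_i^T\Big\|\le4\,\Big\|\sum\operatorname{Var}(\xi_i)(u_iu_i^T)^2\Big\|^{1/2}.$$

Our rule keeps the columns with large $\|b_i\|$ unchanged, and amplifies a sample of the others.

**Lemma 3.** *Let $0<h<1$ and suppose that $\varepsilon=9(m/n)^{1/4}/h<1$. There are $s_i\in\{0,1,h^{-1/2}\}$, at most $hn$ of them nonzero, with $\|\sum s_i^2b_ib_i^T-I\|\le\varepsilon$.*

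*Proof.* Put $\tau=\sqrt{m/n}$. At most $m/\tau=\tau n$ columns have $\|b_i\|^2>\tau$, and for these we set $s_i=1$.

For the other columns, let $u_i=(b_i,n^{-1/2})\in\mathbb R^{m+1}$, and let $\xi_i\in\{0,1\}$ have mean $h-5\sqrt\tau$. We have $\|u_i\|^2\le2\tau$, $\sum u_iu_i^T\preceq2I$ and $\operatorname{Var}\xi_i\le1/4$. So some outcome has deviation at most $4\sqrt\tau$. Set $s_i=h^{-1/2}\xi_i$.

The last diagonal entry of the deviation gives $\sum\xi_i\le(h-\sqrt\tau)n$, so at most $hn$ columns are kept. Its leading block gives $\|\sum s_i^2b_ib_i^T-I\|\le(4\sqrt\tau+5\sqrt\tau)/h$. ∎

**Theorem 1.** *Let $0<h<1$ and $\rho>\rho_2(h)$. There are $C,\delta>0$, depending only on $h$ and $\rho$, with the following property. If $Q=D$ and $m\le\delta n$, there is an $S$ with entries in $\{0,1,h^{-1/2}\}$, at most $hn$ of them nonzero, such that*

$$\|r_j\|\le C\rho^j\|r_0\|\qquad\text{for all }r_0\text{ and }j.\tag{8}$$

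*If $\rho>\rho_1(h)$, the same holds with entries in $\{0,1\}$.*

*Proof.* Take $S$ from Lemma 3 and put $c=\sqrt h$. By (6), every $\zeta\in Z$ satisfies $\operatorname{Re}\zeta\ge c$ and $\big||\zeta|^{-2}-1\big|\le\varepsilon$. Given $\eta>0$, a small $\delta$ therefore puts $Z$ within distance $\eta$ of the arc

$$\{\lambda:\ |\lambda|=1,\ \operatorname{Re}\lambda\ge c\},$$

which contains the point $1$. With $T_l$ the Chebyshev polynomial, $l\ge1$, let

$$p(\lambda)=2\Big(\frac{1-c}2\Big)^l\lambda^l\,T_l\Big(\frac{\lambda+\lambda^{-1}-1-c}{1-c}\Big).$$

This polynomial has degree $2l$ and $p(0)=1$. On the arc, the argument of $T_l$ lies in $[-1,1]$.

We have $|T_l(x)|\le\max_\pm|x\pm\sqrt{x^2-1}|^l$. So we can fix $\eta$, independently of $l$, such that $|p|\le2\rho^{2l}$ within distance $2\eta$ of the arc. Cauchy's formula on the boundary of this neighbourhood and Lemma 1 give $\|p(M)\|\le C\rho^{2l}$. Taking $l=\lfloor j/2\rfloor$ proves (8).

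For plain deletion, replace every nonzero $s_i$ by one. Then $\operatorname{Re}\zeta=1$ and $|\zeta|^2\le1/(h(1-\varepsilon))$. We repeat the argument with the segment $\{\operatorname{Re}\lambda=1,\ |\lambda|^2\le1/h\}$ and

$$p(\lambda)=T_l\Big(\frac{1+h-2h\lambda(2-\lambda)}{1-h}\Big)\Big/\,T_l\Big(\frac{1+h}{1-h}\Big).$$

On the segment $\lambda(2-\lambda)=|\lambda|^2$, so $|p|\le2\rho_1(h)^{2l}$ there. ∎

The constants do not depend on $D$. They are therefore uniform in the barrier parameter, provided the columns are selected for the current $D$.

### 3.1 Keeping $O(m)$ columns

The next result needs no relation between $m$ and $n$.

**Theorem 2.**

1. *For every $\rho>1/\sqrt2$ there are $d$ and $C$ such that, whenever $Q=D$, some nonnegative $S$ with at most $dm$ nonzero entries gives (8).*
2. *Let $Q$ be positive definite and $\kappa=\lambda_{\max}(D^{-1}Q)/\lambda_{\min}(D^{-1}Q)$. Some nonnegative $S$ with at most $4m$ nonzero entries gives*
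$$\|r_j\|\le C\kappa^3e^{-cj/\sqrt\kappa}\,\|r_0\|$$
*for all $r_0$ and $j$, where $C,c>0$ are absolute constants.*

*Proof.* 1. Use [2] with $d$ large. Then $Z$ is close to the right half of the unit circle, and the proof of Theorem 1 applies with $c=0$.

2. Dividing $H$ by a positive constant does not change the relative residuals. We may thus assume that the spectrum of $K$ lies in $[a,1]$, where $a=\min(1/\kappa,1/2)$. Use [2] with $d=4$, and multiply $S$ by a constant so that

$$Z\subset Z_0=\{20\le|z|\le60,\ \operatorname{Re}z\ge0\}.$$

Let $Z_1=\{\operatorname{dist}(z,Z_0)\le4\}$ and $Z_2=\{\operatorname{dist}(z,[a,1])\le a/2\}$. By Lemma 2 and (7), the spectrum of $M$ is interior to $Z_1\cup Z_2$, and the resolvent is $O(a^{-3})$ on the boundary.

Fix a real polynomial $\pi$ within $1/2000$ of $1/(5+z)$ on the convex set $\{\operatorname{Re}z\ge-4,\ |z|\le64\}$. Then $\phi(z)=1-z\pi(z)$ is within $|z|/2000$ of $5/(5+z)$. It follows that $|\phi|\le1/2$ on $Z_1$. It also follows that $|\phi|\le1$ on $Z_2$, where $|z|\le2\operatorname{Re}z\le5/2$. Put

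$$p(z)=\phi(z)^{11l}\,\frac{T_l(x(z))}{T_l(x(0))},\qquad x(z)=\frac{1+a-2z}{1-a}.$$

On $Z_1$ we have $|x|\le259$, so $|p|\le(519/2^{11})^l\le e^{-l}$.

On $Z_2$ we have $|x-1|+|x+1|\le2/(1-a)$. Thus $|p|\le\cosh(l\alpha_1)/\cosh(l\alpha_0)$, where $\cosh\alpha_1=1/(1-a)$ and $\cosh\alpha_0=(1+a)/(1-a)$. Since

$$\alpha_0-\alpha_1\ge\frac{\cosh\alpha_0-\cosh\alpha_1}{\sinh\alpha_0}=\frac{\sqrt a}2,$$

we obtain $|p|\le2e^{-l\sqrt a/2}$ on both sets. The degree of $p$ is $O(l)$ and $p(0)=1$, so Cauchy's formula completes the proof. ∎

The order $\sqrt\kappa$ is that of the usual worst-case bound for the exact Jacobian. We have not tried to optimise the constants.

## 4 Optimality of the two factors

We construct Jacobians for which no choice of columns can cluster the spectrum. Let $N\ge2$ and $m=2^N$, and define:

- $V\in\mathbb R^{m\times N}$, with rows $m^{-1/2}\xi^T$, where $\xi$ runs through $\{\pm1\}^N$;
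- $U\in\mathbb R^{Nm\times N}$, consisting of $N$ stacked copies of $N^{-1/2}V$;
- $W=\operatorname{diag}(\theta_i/(1-\theta_i))$, where $\theta_i=(1-N^{-1/4})\,i/N$ for $i=1,\dots,N$.

The test problem is

$$Q=D=I,\qquad A=\begin{bmatrix}I_m&VW^{1/2}U^T\end{bmatrix},\qquad n=(N+1)m.\tag{9}$$

**Theorem 3.** *Fix $h,\varepsilon\in(0,1)$, $\gamma\ge1$ and $j_0\ge1$. For all sufficiently large $N$, problem (9) has the following property. Let $S$ be real with at most $hn$ nonzero entries, whose moduli have ratios at most $\gamma$, and let $AS$ have full row rank. Then for every norm there is a real $r_0\ne0$ such that*

$$\|p(M)r_0\|\ge(1-\varepsilon)\,\rho_2(h)^j\,\|r_0\|\tag{10}$$

*for all $j\le j_0$ and all real polynomials $p$ with $\deg p\le j$ and $p(0)=1$. If the entries of $S$ lie in $\{0,1\}$, then (10) holds with $\rho_1(h)$ in place of $\rho_2(h)$.*

We need a way to pass from eigenvalues to residuals without normality. The device below resembles the proof of Lozanovskii's factorization theorem [13].

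**Lemma 4.** *Let $\sigma$ be a probability measure on the spectrum of a real matrix $M$. For every norm there is a real unit vector $r_0$ such that $\log\|p(M)r_0\|\ge\int\log|p|\,d\sigma$ for all real polynomials $p$.*

*Proof.* For each atom $\lambda$ of $\sigma$ choose $y_\lambda\ne0$ with $y_\lambda^TM=\lambda y_\lambda^T$. The function $\Pi(r)=\prod|y_\lambda^Tr|^{\sigma(\{\lambda\})}$ is homogeneous of degree one and does not vanish identically on real vectors. Let $r_0$ maximise it on the real unit sphere. Then

$$\Pi(r_0)\exp\int\log|p|\,d\sigma=\Pi(p(M)r_0)\le\Pi(r_0)\,\|p(M)r_0\|.\qquad∎$$

We also use standard potential theory [15], whose role in matrix iterations is surveyed in [7], and one classical inequality.

**Jenkins [10].** Let $f$ be analytic in the unit disc, with $f(0)=0$ and $f(t)f(t')\ne1$ for all $t,t'$. Then $|f(t)|^2\le|t|^2/(1-|t|^2)$.

### 4.1 Proof of Theorem 3

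Let $\rho$ denote $\rho_1(h)$ or $\rho_2(h)$, according to the assertion being proved. Suppose that it fails for infinitely many $N$, and fix an offending $S$ and norm for each. We pass to subsequences freely.

**Step 1. Limits.** Divide $S$ by its smallest nonzero modulus $c$. Its nonzero entries then lie in $J=\{s\in\mathbb R:1\le|s|\le\gamma\}$.

Let $X_N$ be the set of zeros of $\det\big(A(z-S)^2A^T\big)$. They are nonzero because $AS$ has full rank, and they lie in $|z|\le\gamma$ by (6). By Lemma 1, their reciprocals are eigenvalues of $cM$. Since (10) is unaffected by scaling $M$, we write $M$ for $cM$. We may assume that $X_N$ converges in the Hausdorff metric to a compact set $X$, which is symmetric about the real axis.

Split $S=S_1\oplus S_2$ as in (9), and let $\langle\cdot\rangle$ denote the mean of the diagonal entries. Full rank forces $S_1$ to have at most $N=o(m)$ zero entries. So we may assume that the distribution of its entries converges to a probability measure $\mu$ on $J$.

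We may also assume that $\langle(z-S_2)^2\rangle\to(z-z_0)(z-\bar z_0)$. At most a fraction $h(N+1)/N$ of the entries of $S_2$ are nonzero, so the Cauchy–Schwarz inequality gives

$$|\operatorname{Re}z_0|\le\sqrt h\,|z_0|.\tag{11}$$

In particular $z_0$ is zero or nonreal, so $z_0\notin J$. Locally uniformly on the Riemann sphere outside $J\cup\{0\}$,

$$F_N(z):=\langle(z-S_1)^{-2}\rangle\,\langle(z-S_2)^2\rangle\ \longrightarrow\ F(z):=(z-z_0)(z-\bar z_0)\int\frac{d\mu(s)}{(z-s)^2}.$$

The function $F$ is analytic outside $J$, with $F(\infty)=1$ and $F(z_0)=0$.

**Step 2. A determinant estimate.** The products $\xi_i\xi_k$, $i<k$, are orthonormal on $\{\pm1\}^N$. For $Y=U$ or $Y=V$ and any complex diagonal $\Lambda$, Bessel's inequality therefore gives

$$\|Y^T\Lambda Y-\langle\Lambda\rangle I\|_F\le\sqrt2\,\|\Lambda\|.\tag{12}$$

Define

$$d_N(z)=\frac{\det\big(A(z-S)^2A^T\big)}{\det(z-S_1)^2\,\det(I+W)}
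=\frac{\det\big(I+V^T(z-S_1)^{-2}V\,W^{1/2}U^T(z-S_2)^2U\,W^{1/2}\big)}{\det(I+W)} .$$

Then $d_N(\infty)=1$. By (12) and $\|W\|\le N^{1/4}$,

$$d_N=\det\big(\operatorname{diag}(1-\theta_i+\theta_iF_N)+\Delta\big),\qquad\|\Delta\|_F=O(N^{1/4}),$$

locally uniformly on the sphere outside $J\cup\{0\}$. The column norms of $\Delta$ thus have mean $O(N^{-1/4})$.

Put $u_N=N^{-1}\log|d_N|$. For every $\eta>0$, Hadamard's inequality gives

$$u_N\le\frac1N\sum_i\log\big(|1-\theta_i+\theta_iF_N|+\eta\big)+O(N^{-1/4}/\eta).$$

Hence the $u_N$ are locally uniformly bounded above, and

$$\limsup u_N\le u:=\int_0^1\log|1-\theta+\theta F|\,d\theta.\tag{13}$$

**Step 3. The function $F$ has a logarithm.** We now continue a limiting potential from infinity, in the spirit of Tilli's work on non-Hermitian Toeplitz spectra [18].

Let $\hat X$ be the union of $X$ and the bounded components of its complement. Let $\Omega$ be the complement of $\hat X\cup J\cup\{0\}$ in the sphere. This open set is connected. Indeed, by symmetry, a path from a nonreal point to infinity that avoids $\hat X$ can be folded into one half plane and then pushed off the real axis.

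On each relatively compact subdomain of $\Omega$, the function $u_N$ is harmonic for large $N$. Since $u_N(\infty)=0$, Harnack's inequality gives a subsequence converging to a harmonic function $\tilde u\le u$ on $\Omega$. Near infinity,

$$u=\operatorname{Re}\Big(\frac{F\log F}{F-1}-1\Big)$$

is harmonic, and $u(\infty)=\tilde u(\infty)=0$. The maximum principle gives $\tilde u=u$ near infinity. Differentiating there,

$$2\partial_z\tilde u=F'\,\frac{F-1-\log F}{(F-1)^2}.$$

As $F$ is not constant, the function

$$\ell=F-1-2(F-1)^2\,\partial_z\tilde u\,/F'$$

is meromorphic on $\Omega$ and equals $\log F$ near infinity. So $\ell'=F'/F$ throughout $\Omega$. The derivative of a meromorphic function has no simple poles. Consequently $F$ has no zeros in $\Omega$, and

$$\oint F'/F\,dz=0\qquad\text{for every cycle in }\Omega.\tag{14}$$

**Step 4. A continuum joins $z_0$ to $\bar z_0$.** Let $\Gamma$ be the component of the compact set $\hat X\cup\{0,z_0\}$ that contains $z_0$. Suppose that $\Gamma\cap J=\emptyset$. Then $\Gamma$ lies in a relatively open and closed subset of that compact set which misses $J$.

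Surround this subset by a cycle in $\Omega$ whose index is one on the subset, zero on $J$, and zero or one elsewhere. The cycle encloses the zero $z_0$ of $F$ and no singularity of $F$. This contradicts (14).

So $\Gamma$ meets $J$ and is a nondegenerate continuum. It has no isolated points, and hence is a component of $\hat X$. It follows that its complement $\mathcal O$ in the sphere is simply connected and that $\partial\Gamma\subset X$. Since $\Gamma$ contains a real point, it is symmetric and contains $\bar z_0$.

**Step 5. The Green function.** Let $g$ be the Green function of $\mathcal O$ with pole at infinity, extended by zero on $\Gamma$. We claim that

$$e^{-g(0)}\ge\rho.\tag{15}$$

This is clear if $0\in\Gamma$. Otherwise $z_0$ is nonreal, and $\vartheta=\arg z_0$ satisfies $|\cos\vartheta|\le\sqrt h$ by (11).

(a) *Plain deletion.* By (6), $X$ lies on the circle $|z-\frac12|=\frac12$. Since $0\notin\Gamma$, the set $\Gamma$ is a symmetric arc of this circle. The map $z\mapsto1/z$ takes it to a segment $1+i[-\beta,\beta]$, and $\beta\ge\sqrt{1/h-1}$ by (11). Conformal invariance and symmetry of the Green function give

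$$e^{-g(0)}=\frac{\beta}{1+\sqrt{1+\beta^2}}\ge\rho_1(h).$$

(b) *Rescaling.* On $\mathcal O$ take the branch of $\psi(z)=\sqrt{(z-z_0)/(z-\bar z_0)}$ with $\psi(\infty)=1$. Since $\psi^2$ is injective and nonzero, $\psi(z)+\psi(z')\ne0$ for all $z,z'\in\mathcal O$.

Let $\varphi$ map the unit disc conformally onto $\mathcal O$, with $\varphi(0)=\infty$. Then $f=\frac{1-\psi}{1+\psi}\circ\varphi$ satisfies the hypotheses of Jenkins' inequality. At $t=\varphi^{-1}(0)$ we have $|t|=e^{-g(0)}$, and $\psi(0)=\pm e^{i\vartheta}$. Therefore

$$\frac{|t|^2}{1-|t|^2}\ge\frac{1\mp\cos\vartheta}{1\pm\cos\vartheta}\ge\frac{1-\sqrt h}{1+\sqrt h}.$$

This says that $|t|\ge\rho_2(h)$.

**Step 6. The initial residual.** Let $\sigma$ be the equilibrium measure of $\Gamma$. It has no atoms and is supported in $X$. For every $w\in\mathbb C$ it satisfies $\int\log|z-w|\,d\sigma(z)=\log\operatorname{cap}\Gamma+g(w)$. Factorising $z^jp(1/z)$ gives

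$$\int\log|p(1/z)|\,d\sigma(z)\ge\log|p(0)|-j\,g(0)\qquad(\deg p\le j).\tag{16}$$

Let $\lambda_N(z)$ be the reciprocal of a point of $X_N$ nearest to $z$, with ties broken in a fixed order. Then $\lambda_N(z)\to1/z$ for $\sigma$-almost every $z$. Choose the unit vector $r_0$ by applying Lemma 4 to the image of $\sigma$ under $\lambda_N$.

By our assumption, there is a polynomial $p_N$ with $p_N(0)=1$, $\deg p_N\le j$ and $\|p_N(M)r_0\|<(1-\varepsilon)\rho^j$. We may take $j\le j_0$ independent of $N$. Fix $\eta>0$, apply Lemma 4 to $p_N+\eta t$, and average over $t\in[0,1]$. This gives

$$\log\big((1-\varepsilon)\rho^j+\eta\big)\ge\int L_\eta\big(p_N(\lambda_N(z))\big)\,d\sigma(z),\qquad L_\eta(x)=\int_0^1\log|x+\eta t|\,dt.$$

The function $L_\eta$ is continuous and bounded below, and it tends to infinity with $|x|$. If the coefficients of $p_N$ were unbounded, the integrand would tend to infinity almost everywhere along a subsequence, contradicting Fatou's lemma.

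So we may assume $p_N\to p$. Fatou's lemma and (16), applied to $p+\eta t$, yield

$$(1-\varepsilon)\rho^j+\eta\ge e^{-jg(0)}.$$

For small $\eta$ this contradicts (15). ∎

###  4.2 The optimal factors

Say that a class of matrices $S$ *guarantees* the factor $\rho$ if there are $C,\delta>0$ such that every problem with $Q=D$ and $m\le\delta n$ admits an $S$ in the class for which (8) holds.

**Corollary.** *Let $0<h<1$ and allow at most $hn$ nonzero multipliers. For plain deletion, the infimum of the guaranteed factors is $\rho_1(h)$. For real multipliers whose nonzero moduli have ratios at most a fixed $\gamma\ge h^{-1/2}$, it is $\rho_2(h)$.*

*Proof.* Theorem 1 gives the upper bounds. A smaller factor would contradict Theorem 3 for large $j_0$, since $m/n\to0$ in (9). ∎

The limit $\rho_2(h)$ is specific to preconditioners of the form (2). With the selection of Lemma 3, the condition number of $AD^{-1}A^T$ relative to $\tilde AD^{-1}\tilde A^T$ tends to one as $m/n\to0$. Conjugate gradients on the normal equations then have a factor tending to zero.

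## 5 Conclusions

An inexact constraint preconditioner does not need an accurate Jacobian. For separable problems with $m=o(n)$, plain deletion down to a small fraction $h$ costs order $h^{-1/2}$ iterations per digit in the worst case, however the columns are chosen. Multiplying part of the kept columns by $h^{-1/2}$ brings the convergence factor below $1/\sqrt2$, and is optimal among rescalings with bounded ratios. With unrestricted multipliers, $4m$ columns give the $\sqrt\kappa$ rate for nonseparable problems.

Our lower bound uses the bounded ratios, and we do not know whether ratios that grow with the dimension can beat $\rho_2(h)$. The results concern iteration counts only. The cost of selecting the columns, and the behaviour of the rescaled preconditioner inside an interior point code, remain to be tested.
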